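# Limits of cost sharing in two-matching games

Claude

*Autonomous unpublished manuscript*

**Abstract** Caprara and Letchford computed optimal cost shares for the two-matching game by the ellipsoid method, and asked whether a combinatorial algorithm exists. We show that any such algorithm must be able to solve general linear programs. Every rational polytope with a description of size $L$ is, up to scaling and translation, a coordinate projection of the core of a metric two-matching game with $O(L)$ players and integer costs between 10 and 20. The same holds for the unrooted traveling salesman game, and a similar result holds for weighted matching games with vertex capacities two. Hence, testing non-emptiness of the core of a two-matching game is $\mathcal P$-complete, and optimal cost shares can require exponentially large prime denominators. We also show that every metric two-matching game has a cost share recovering $9/10$ of the total cost, and that this fraction is best possible.

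## 1 Introduction

In a cost sharing game, a set $V$ of $n$ players is to be served, and each potential coalition $S$ could serve itself at a known cost $c(S)$. A *cost share* is a vector $w\in\mathbb R^V$ such that $w(S):=\sum_{v\in S}w_v\le c(S)$ for every potential coalition. It is *$\gamma$-budget balanced* if $w(V)\ge\gamma c(V)$, and it belongs to the *core* if $w(V)=c(V)$. Since the core may be empty, one is led to the *Optimal Cost Share Problem* (OCSP), which asks for a cost share maximizing $w(V)$.

Caprara and Letchford [9] showed how to obtain cost shares from certain valid inequalities, called *assignable*, for the underlying optimization problem. They worked this out completely for two games on a complete graph with edge costs $c_e$, in which coalitions have at least three players. In the *two-matching game*, $c(S)$ is the least cost of a set of disjoint circuits whose vertex set is $S$. In the *unrooted traveling salesman game*, due to Fekete and Pulleyblank [14], a single circuit must be used. The two games have the same cost shares, and the optimal value $\omega$ of the OCSP is the minimum of $cx$ over the polytope

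$$
\Big\{x\ge0:\ x(\delta(v))=2\ \ (v\in V),\quad x_f\le x(\delta(R)\setminus\{f\})\ \ (R\subset V,\ f\in\delta(R))\Big\}. \tag{1}
$$

Here $\delta(R)$ is the set of edges with exactly one end in $R$. The inequalities in (1) are those of Seymour [19] for sums of circuits, and they are special cases of the blossom inequalities of Edmonds [13].

The polytope (1) lies between the two-matching polytope, which is integral, and the fractional two-matching polytope, which is half-integral. One can optimize over both of these with matching algorithms. It is therefore natural to hope for a combinatorial algorithm for the OCSP, and this question is left open in [9, Sect. 5]. The same paper proposes determining the worst-case ratio between $\omega$ and $c(V)$.

A parallel situation arises in revenue sharing with $b$-matchings (see the survey [3]). With vertex capacities one, non-emptiness of the core can be tested by matching computations [5]. With capacities at most three, it is co-$\mathcal{NP}$-hard [4]. With capacities at most two, it can be tested in polynomial time by the ellipsoid method [6,17], or through a compact extended formulation due to Sanità and Verberk [17].

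In this paper, we show that general linear programming is unavoidable in these games. Given an integer system of linear inequalities of size $L$, we construct a metric two-matching game with $O(L)$ players and bounded integer costs, whose core is non-empty exactly when the system is feasible. A solution can be read off from any point of the core. If the solution set is bounded, it is a scaled and translated projection of the core. The construction also supplies an optimal two-matching, which is a Hamiltonian circuit, so the difficulty lies entirely in sharing its cost. We then show that the worst-case value of $\omega/c(V)$ in metric two-matching games is exactly $9/10$.

Universality theorems are known for other linear programs, including two-commodity flows [15], three-way transportation problems [10], and relaxations of several $\mathcal{NP}$-hard problems [16]. Our preliminary encoding of large coefficients is the standard one from that literature, and averaging equations were used as a normal form in [11]. The new ingredient is a six-player gadget that imposes an averaging constraint on a core. The bound $9/10$ uses the rounding scheme of Schalekamp, Williamson and van Zuylen [18]. They proved the corresponding bound for the subtour relaxation, whose polytope is contained in (1).

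The paper has the following plan. Section 2 gives notation and a normal form for linear systems, and Sect. 3 contains the construction. It is applied to the computation of cost shares in Sect. 4 and to revenue sharing in Sect. 5. The worst-case ratio is determined in Sect. 6, and Sect. 7 lists some open questions.

## 2 Cost shares and linear systems

In this section, we recall two simple properties of the games, and we put linear systems in a convenient form.

### 2.1 Notation and basic properties

Circuits are simple and have at least three vertices. For a path or circuit $Q$, we write $w(Q)$ for the sum of $w$ over its vertices and $c(Q)$ for the sum of $c$ over its edges. A game is *metric* if its edge costs are non-negative and satisfy the triangle inequality. The following facts are immediate from the definitions (see also [9, Corollary 3]).

**Observation 1** *In both games, $w$ is a cost share if and only if $w(C)\le c(C)$ for every circuit $C$.*

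**Observation 2** *Adding a constant $K$ to every edge cost translates the set of cost shares, and the core, by $K$ in every coordinate.*

Throughout, $P=\{t\in\mathbb R^d:Mt\le b\}$, where $M$ and $b$ are integral and $M$ has no zero row. The *size* of this system is

$$
L:=d+\sum_a\lceil\log_2(|a|+1)\rceil,
$$

where $a$ ranges over the entries of $(M,b)$. We put $B:=[-2^L,2^L]^d$.

**Observation 3** *If $P$ is non-empty, then so is $P\cap B$. If $P$ is bounded, then $P\subseteq B$.*

*Proof* The $\ell_1$-norm of a row of $(M,b)$ is at most the product of $1+|a|$ over its entries. Hence every such norm, and every subdeterminant of $(M,b)$, is at most $2^L$ in absolute value. By Cramer's rule, every minimal face of $P$ meets $B$. ∎

### 2.2 Midpoint systems

**Definition 1** A *midpoint system* in the variables $\sigma_0,\dots,\sigma_m$ is a list of inequalities

$$
s\,(\sigma_k+\sigma_l-2\sigma_j)\le\beta, \tag{2}
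$$

each with its own *sign* $s\in\{1,-1\}$ and its own $\beta\in\{-1,0,1\}$. The indices $j,k,l$ need not be distinct. A solution is *normalized* if $\sigma_0=0$.

**Lemma 1** *From $Mt\le b$ one can construct a midpoint system with $O(L)$ variables and inequalities, such that:*

*(i) every normalized solution satisfies $\sigma_{2i-1}=-\sigma_{2i}$ for $i=1,\dots,d$, and $2^{2L}(\sigma_2,\sigma_4,\dots,\sigma_{2d})\in P$;*

*(ii) every $t\in P\cap B$ arises in this way from a normalized solution with all entries in $[-1,1]$.*

*Proof* An equation $\sigma_k+\sigma_l-2\sigma_j=\beta$ is a pair of inequalities (2). When $\sigma_0=0$, we can therefore express the following relations, where $a$ is a new variable.

| Relation | Expressed by |
|---|---|
| $v=1/2$ | $\sigma_0+\sigma_0-2v=-1$ |
| $v=-u$ | $u+v-2\sigma_0=0$ |
| $v=u/2$ | $u+\sigma_0-2v=0$ |
| $r=u+v$ | $u+v-2a=0$ and $r+\sigma_0-2a=0$ |
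| $r\le0$ | $r+r-2\sigma_0\le0$ |

Impose $\sigma_{2i-1}=-\sigma_{2i}$ for $i=1,\dots,d$. By repeated halving, create a variable equal to $\eta:=2^{-2L}$, and create its negative as well. For each row $g$ of the system, create a variable

$$
r_g=\sum_iM_{gi}\sigma_{2i}-b_g\eta,
$$

and impose $r_g\le0$. Each non-zero term of this sum is a positive integer multiple of an existing variable. It is obtained by doubling and adding along the binary digits of that integer. So $O(L)$ relations suffice, and (i) holds.

For (ii), set $\sigma_{2i}=2^{-2L}t_i$, which determines all other variables. We have $|\sigma_{2i}|\le2^{-L}$ and $\eta\le2^{-L}$, and each row of $(M,b)$ has $\ell_1$-norm at most $2^L$. Hence all partial products and partial sums lie in $[-1,1]$, as do the remaining variables. ∎

## 3 Embedding a polytope in a core

We now turn the midpoint system of Lemma 1 into a game. The idea is that the cumulative charges along a fixed Hamiltonian circuit play the role of the variables. A chord of the circuit bounds a difference of two such variables, and a suitable group of five chords yields an inequality (2).

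It is convenient to use costs between $-4$ and $6$, and to shift them at the end.

### 3.1 The construction

We first define an oriented circuit $T$, whose vertices are the players. It contains a cyclic sequence of *soft* edges, each of cost $0$. In order, these are:

- one soft edge for each variable, numbered $0,\dots,m$;
- one spare soft edge;
- three consecutive soft edges for each inequality;
- a second spare soft edge.

The soft edge with number $g$ runs from the vertex $g^-$ to the vertex $g^+$. For $i=1,\dots,d$, the soft edges $2i-1$ and $2i$ share a vertex $(2i-1)^+=(2i)^-$, which we call *player $i$*. Every other pair of cyclically consecutive soft edges $g,g+1$ is joined by a *rigid* edge from $g^+$ to $(g+1)^-$, of cost $-4$. Thus, each vertex other than $1,\dots,d$ lies on exactly one rigid edge.

Consider an inequality (2) with $s=1$. Call the six ends of its soft edges $v_1,\dots,v_6$, in the forward order of $T$. Then $v_1v_2$, $v_3v_4$ and $v_5v_6$ are soft, while $v_2v_3$ and $v_4v_5$ are rigid. We add five *chords*:

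| Chord | $v_2v_5$ | $v_2v_6$ | $v_1j^+$ | $v_3k^-$ | $v_4l^-$ |
|---|---|---|---|---|---|
| Cost | $0$ | $0$ | $-1$ | $1$ | $1+\beta$ |

For an inequality with $s=-1$, we use the mirror image. That is, $v_1,\dots,v_6$ are numbered in backward order, and the last three chords end at $j^-$, $k^+$ and $l^+$, respectively. In both cases, we call the six vertices and their chords a *gadget*.

The spare edges ensure that no chord is an edge of $T$. All remaining edges of the complete graph are *heavy*, and cost $6$. There are $O(L)$ players and $O(L)$ edges that are not heavy.

### 3.2 The cost of the grand coalition

The circuit $T$ is optimal, whether or not the system is feasible. We prove a slightly stronger statement, which will be needed in Sect. 5.

**Lemma 2** *Let $X$ be a set of edges in which every vertex has degree at most two. Then*

$$
c(X)+3\sum_{v\in V}\big(2-\deg_X(v)\big)\ge c(T).
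$$

*In particular, $c(V)=c(T)$ in both games.*

*Proof* The left side minus the right side is the sum of three kinds of terms:

- a term $4$ for each rigid edge missing from $X$;
- a term $c_e$ for each non-rigid edge $e\in X$;
- a term $3$ for each missing unit of degree.

The only negative terms are those of the chords at the vertices $v_1$, and each of them is $-1$.

Suppose that $X$ contains this chord in some gadget. We claim that, at one of the vertices $v_1,v_2,v_5,v_6$, the set $X$ has a *defect*: it misses a rigid edge, uses a heavy edge, or has degree less than two. Suppose not. Then $v_1$ is saturated by its rigid edge and its chord, so $v_1v_2\notin X$. Each of $v_2,v_5,v_6$ is then incident with exactly one non-rigid edge of $X$, and this edge lies in the triangle $v_2v_5v_6$. This is impossible, since a triangle has no perfect matching.

Each defect contributes at least $3$ and touches at most two gadgets. Hence the total is non-negative. ∎

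### 3.3 From cost shares to solutions

**Lemma 3** *Suppose that $w(V)=c(T)$, and that $w(C)\le c(C)$ for every circuit $C$ without heavy edges. Then $2^{2L-1}(w_1,\dots,w_d)\in P$.*

*Proof* For distinct soft edges $g$ and $h$, let $T[g,h]$ be the path that follows $T$ forward from $g^+$ to $h^-$. The paths $T[g,g+1]$ partition the players, and they contain all rigid edges. So the numbers $w(T[g,g+1])-c(T[g,g+1])$ sum to zero. Since soft edges cost nothing, there are numbers $\sigma_g$, one for each soft edge, such that $\sigma_0=0$ and

$$
w(T[g,h])-c(T[g,h])=\sigma_h-\sigma_g\qquad(g\ne h). \tag{3}
$$

Consider a gadget with $s=1$, and let its soft edges be $a$, $a+1$ and $a+2$. By (3), the following four circuits give the inequalities shown.

| Paths | Chords | Inequality |
|---|---|---|
| $T[j,a]$ | $v_1j^+$ | $\sigma_a-\sigma_j\le-1$ |
| $T[a,a+2]$ | $v_2v_5$ | $\sigma_{a+2}-\sigma_a\le0$ |
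| $T[a+1,l]$ | $v_4l^-$ | $\sigma_l-\sigma_{a+1}\le1+\beta$ |
| $T[a,a+1]$, $T[a+2,k]$ | $v_2v_6$, $v_3k^-$ | $\sigma_{a+1}-\sigma_a+\sigma_k-\sigma_{a+2}\le1$ |

In the last row, the two paths are disjoint, because the second reaches $k^-$ before returning to the gadget. Adding twice the first inequality to the other three gives

$$
\sigma_k+\sigma_l-2\sigma_j\le\beta.
$$

Reversing the orientation of $T$ exchanges $g^+$ with $g^-$, and replaces $\sigma$ by $-\sigma$ in (3). So the same argument gives (2) for the gadgets with $s=-1$.

Thus $(\sigma_0,\dots,\sigma_m)$ is a normalized solution. The path $T[2i-1,2i]$ consists of player $i$ alone. Hence $w_i=\sigma_{2i}-\sigma_{2i-1}=2\sigma_{2i}$, and Lemma 1(i) completes the proof. ∎

### 3.4 From solutions to cost shares

For the converse, we must control all circuits, including those passing through many gadgets. We do so with dual multipliers, as in [9, Theorem 2]. Only one of the inequalities in (1) is needed for each gadget.

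**Lemma 4** *For every $t\in P\cap B$, there is a cost share $w$ with $w(V)=c(T)$ and $2^{2L-1}(w_1,\dots,w_d)=t$. Moreover, $w(Q)\le c(Q)+6$ for every path $Q$, including single vertices.*

*Proof* Take $\sigma$ as in Lemma 1(ii). We define a potential $\pi$ on the vertices. For each variable $j$, put

$$
\pi(j^-)=\sigma_j,\qquad \pi(j^+)=-\sigma_j.
$$

This is consistent at player $i$, because $\sigma_{2i-1}=-\sigma_{2i}$. Put $\pi=0$ at the ends of the spare edges.

Now consider a gadget, and write $\tau=s\sigma$. For either sign, the chords leaving $v_1$, $v_3$ and $v_4$ end at vertices of potential $-\tau_j$, $\tau_k$ and $\tau_l$, respectively. Let $R=\{v_2,\dots,v_6\}$ and $\mu_R=1-\tau_j\in[0,2]$, and put

$$
\pi(v_1)=-\mu_R,\qquad \pi(v_2)=\pi(v_5)=\pi(v_6)=0,\qquad \pi(v_3)=-\pi(v_4)=\tau_j-\tau_k.
$$

Let $\chi_R(e)$ be $-1$ if $e$ is the rigid edge at $v_6$, be $1$ for all other edges in $\delta(R)$, and be $0$ otherwise. The sets $R$ of different gadgets are disjoint. Define the *load* of an edge by

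$$
\ell(uv)=\pi(u)+\pi(v)+\sum_R\mu_R\chi_R(uv).
$$

We compare loads with costs for the four types of edges.

*Soft edges.* All have load $0$. For $v_1v_2$, the terms $\pi(v_1)$ and $\mu_R$ cancel.

*Chords.* The chords $v_2v_5$ and $v_2v_6$ have load $0$. Those leaving $v_1$, $v_3$ and $v_4$ have loads

$$
-1,\qquad 1,\qquad 1+\tau_k+\tau_l-2\tau_j,
$$

respectively. By (2), no chord has load greater than its cost.

*Heavy edges.* Put $h(v)=\pi(v)+\mu_R$ if $v$ lies in a set $R$, and $h(v)=\pi(v)$ otherwise. Then $\ell(uv)\le h(u)+h(v)$. We have $h\le1$ outside the sets $R$, and $h=\mu_R\le2$ at $v_2$, $v_5$ and $v_6$. Also,

$$
h(v_3)=1-\tau_k\le2,\qquad h(v_4)=1+\tau_k-2\tau_j\le1+\beta-\tau_l\le3.
$$

So every heavy edge has load at most $6$.

*Rigid edges.* All potentials are at least $-2$. A term $-\mu_R\ge-2$ occurs only at an end $v_6$, whose potential is $0$. So every rigid edge has load at least $-4$.

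Put $z_e=\ell(e)+4\ge0$ for rigid edges, and $z_e=0$ for all others. We have shown that

$$
c_e\ge\ell(e)-z_e\quad\text{for all }e,\text{ with equality on }T. \tag{4}
$$

Define

$$
w_v=2\pi(v)-\tfrac12z(\delta(v)).
$$

A circuit $C$ meets $\delta(R)$ in an even number of edges, of which at most one has $\chi_R=-1$. Hence $\chi_R(C)\ge0$, and (4) gives

$$
c(C)\ge2\pi(C)+\sum_R\mu_R\chi_R(C)-z(C)\ge w(C).
$$

So $w$ is a cost share. Equality holds throughout for $C=T$. Indeed, $T$ contains every rigid edge, and meets $\delta(R)$ only in $v_1v_2$ and the rigid edge at $v_6$. For player $i$, we have $w_i=2\sigma_{2i}=2^{1-2L}t_i$, as required.

Finally, let $Q$ be a path with distinct ends $u$ and $v$. Then $\chi_R(Q)\ge-1$, and $\chi_R(Q)\ge0$ unless exactly one of $u,v$ lies in $R$. The same computation gives

$$
c(Q)\ge w(Q)-h(u)-h(v)\ge w(Q)-6.
$$

For a single vertex, $w_v\le2\pi(v)\le2h(v)\le6$. ∎

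We can now state the main result.

**Theorem 1** *Let $P=\{t\in\mathbb R^d:Mt\le b\}$ be given by an integer system of size $L$. One can construct a complete graph on $O(L)$ players, with metric costs in $\{10,\dots,20\}$, and a Hamiltonian circuit that is a minimum cost two-matching, with the following property. The two-matching game and the unrooted traveling salesman game have the same core, and the set*

$$
\Pi=\big\{2^{2L-1}(w_1-14,\dots,w_d-14):\ w\text{ in the core}\big\}
$$

*satisfies $P\cap B\subseteq\Pi\subseteq P$. In particular, the core is non-empty if and only if $P$ is non-empty, and $\Pi=P$ if $P$ is bounded.*

*The construction can be carried out in logarithmic space. If only the $O(L)$ edges of cost less than $20$ are listed, it can also be carried out with $O(L)$ elementary operations.*

*Proof* Add $14$ to all costs in Sect. 3.1. The new costs lie between $10$ and $20$, so they are metric. By Observation 1 and Lemma 2, the two games have the same core. The inclusions follow from Lemmas 3 and 4 and Observation 2, and the statements about emptiness and boundedness follow from Observation 3. The construction computes $L$, and then emits a bounded number of vertices and listed edges for each variable, each halving step and each binary digit of the input. This requires only counters. ∎

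## 4 Application to the computation of cost shares

The first consequence of Theorem 1 concerns the question in [9].

**Corollary 1** *Testing non-emptiness of the core of a two-matching game is $\mathcal P$-complete under logarithmic-space reductions. This holds even for costs in $\{10,\dots,20\}$, and when an optimal two-matching that is a Hamiltonian circuit is supplied.*

*Moreover, an integer system of size $L$ can be solved, or shown to be infeasible, with $O(L)$ arithmetic operations and one call to an OCSP algorithm on such an instance with $O(L)$ players.*

*Proof* The problem is in $\mathcal P$ by [9, Sect. 5], and feasibility of linear systems is $\mathcal P$-hard [12]. This gives the first statement. For the second, let $w$ be an optimal cost share for the game in Theorem 1. If $w(V)<c(T)$, the system is infeasible. Otherwise, $w$ lies in the core and yields a point of $P$. ∎

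A promise that the core is non-empty does not help in finding a point of it. For a linear program with a finite optimum, we can apply Theorem 1 to the system describing its optimal primal-dual pairs. Every point of the resulting core then gives an optimal solution.

The next consequence needs no assumption from complexity theory.

**Corollary 2** *There is a constant $\varepsilon>0$ such that the following hold for two-matching games with costs in $\{10,\dots,20\}$.*

*(i) For every prime $q$, there is a game with $2^{\varepsilon n}\le q$ and a non-empty core, in which $w_1$ has denominator divisible by $q$ in every optimal cost share.*

*(ii) For infinitely many $n$, there is a game with $0<c(V)-\omega\le2^{-\varepsilon n}$.*

*Proof* For (i), apply Theorem 1 to the system $qt\le1$, $-qt\le-1$. Then $n=O(\log q)$, and every point of the core has $w_1=14+1/(2^{2L-1}q)$.

For (ii), use the infeasible system $t\le0$, $-qt\le-1$, with $q$ large. The core is empty, so $\omega<c(V)$. In the midpoint system, set $\sigma_2=0$ and let the equations determine the other variables. All of them lie in $[-1,1]$. The only violated inequality is $r_2+r_2-2\sigma_0\le0$, where $r_2=\eta$.

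Now repeat the proof of Lemma 4. In the gadget of the violated inequality, $h(v_4)=1+\eta\le3$, so the heavy edges cause no difficulty. Thus (4) fails only for the chord at this vertex $v_4$, and only by $2\eta$. Lowering the charge of $v_4$ by $2\eta$ gives a cost share of value $c(V)-2^{1-2L}$. Since $n=\Theta(L)$, the result follows. ∎

Part (i) excludes a broad class of algorithms outright. Suppose that an algorithm forms its numbers from the costs and integer constants by addition, subtraction, multiplication, rounding, and division by integers of absolute value less than $2^{\varepsilon n}$. It may branch in any way. On the game in (i), it never creates a denominator divisible by $q$. So it cannot output an optimal cost share, however long it runs. This applies, for example, to primal-dual methods that only halve their step lengths or divide them by a number of vertices.

Part (ii) shows that the polytope (1) has vertices whose coordinates have least common denominator at least $2^{\varepsilon n}$. Indeed, $\omega$ is attained at a vertex, while $c(V)$ and the costs are integers.

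These results do not exclude strongly polynomial algorithms. The flow formulation of the cone of circuits [2] has a $0,\pm1$ constraint matrix, so the algorithm of Tardos [20] applies to it.

## 5 Application to revenue sharing

We next consider the matching games with capacities two studied in [6,17]. We are given a graph $G$ on $V$ with positive edge weights. The value $\nu(S)$ of a coalition is the largest weight of a set of edges of $G[S]$ in which all degrees are at most two. The core consists of the vectors $p$ such that $p(V)=\nu(V)$ and $p(S)\ge\nu(S)$ for all $S\subseteq V$. It suffices to impose the inequalities arising from circuits and paths of $G$, including single vertices.

**Theorem 2** *Given $P$ as in Theorem 1, one can construct in logarithmic space such a game, with $O(L)$ vertices and edges and with weights in $\{4,\dots,10\}$, for which*

$$
P\cap B\ \subseteq\ \big\{2^{2L-1}(6-p_1,\dots,6-p_d):\ p\text{ in the core}\big\}\ \subseteq\ P.
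$$

*Consequently, testing non-emptiness of the core is $\mathcal P$-complete for these games.*

*Proof* Use the unshifted costs of Sect. 3.1. Let $G$ consist of the edges that are not heavy, with weights $6-c_e$. A set $X$ with degrees at most two has weight

$$
6|X|-c(X)=6n-3\sum_{v\in V}\big(2-\deg_X(v)\big)-c(X).
$$

By Lemma 2, $\nu(V)=6n-c(T)$. Put $w_v=6-p_v$. Then $p$ lies in the core if and only if:

- $w(V)=c(T)$;
- $w(C)\le c(C)$ for every circuit $C$ of $G$;
- $w(Q)\le c(Q)+6$ for every path $Q$ of $G$.

The two inclusions now follow from Lemmas 3 and 4. Hardness follows from Observation 3 and [12], and membership in $\mathcal P$ is known [6,17]. ∎

Thus, any rule that selects a point of the core whenever there is one can be used to solve linear programs. The nucleolus and the nucleon are such rules. By contrast, Aziz and Csáji [1] recently gave a combinatorial algorithm for the nucleon when all capacities are one.

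## 6 The worst-case budget balance

We return to the two-matching game, and determine how much of $c(V)$ a cost share can be guaranteed to recover. We need the following result.

**Theorem 3** ([18]; Theorem 4.1 in the arXiv version) *Let the vertices of a graph be divided into mandatory and optional ones. Consider the edge sets in which mandatory vertices have degree two and optional vertices have degree zero or two. Their convex hull consists of the vectors $0\le y\le1$ that have degree two at mandatory vertices, have degree at most two at optional vertices, and satisfy*

$$
y(\delta(R)\setminus F)+\sum_{f\in F}(1-y_f)\ge1 \tag{5}
$$

*for every vertex set $R$ and every matching $F\subseteq\delta(R)$ of odd cardinality.*

The auxiliary graph and the vector $y$ in the next proof are those of [18]. What we add is that the subtour constraints assumed there can be replaced by a decomposition into circuits.

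**Theorem 4** *Every metric two-matching game has a $9/10$-budget balanced cost share. The constant $9/10$ cannot be increased.*

*Proof* By Observation 1 and linear programming duality, $\omega=cx$, where $x$ is a non-negative combination of circuits covering each vertex with total weight one. In particular, $x(\delta(v))=2$ for all $v$, and $x\le1$.

Regard the players as mandatory vertices, and add an optional copy $v'$ of each player $v$. For every pair $u,v$, include the edges $uv$, $uv'$ and $u'v$, each of cost $c_{uv}$. Put

$$
y_{uv}=\tfrac89x_{uv},\qquad y_{uv'}=y_{u'v}=\tfrac19x_{uv}.
$$

Then $y$ has cost $\frac{10}9\omega$ and satisfies the bounds and degree conditions. We verify (5).

Suppose first that $F=\{f\}$. For each circuit $C$ on the players, the edges $uv'$ and $u'v$ with $uv\in C$ form a 2-regular graph. Hence $y$ is a non-negative combination of circuits. It follows that $y_f\le y(\delta(R)\setminus\{f\})$, which is (5).

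Suppose now that $|F|\ge3$. We redistribute the left side of (5) so that each edge of $F$ holds at least $1/3$. An edge $e\in F$ with an optional end contributes at least $8/9$, so it can keep $1/3$ and still give away $y_e$. An edge $e\in\delta(R)\setminus F$ can also give away $y_e$.

Let $uv\in F$ join two mandatory vertices. It collects at least $x_{uv}/9$ through each of its ends. For the end $v$, this is done as follows.

- If $v$ and $v'$ are on the same side of the cut, then $uv'\in\delta(R)$, and we take $x_{uv}/9$ from this edge.
- Otherwise, for each player $a\ne u,v$, exactly one of $av$ and $av'$ lies in $\delta(R)$, and we take $x_{av}/9$ from it. Note that $av\notin F$, since $F$ is a matching. The total taken is $(2-x_{uv})/9\ge x_{uv}/9$.

An edge $av'$ is drawn on at most once, through $v$. An edge $av$ is drawn on at most twice, through its two ends. So no edge $e$ gives away more than $y_e$. The edge $uv$ ends up with at least

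$$
1-\tfrac89x_{uv}+\tfrac29x_{uv}\ge\tfrac13.
$$

This proves (5).

By Theorem 3, some set of disjoint circuits of cost at most $\frac{10}9\omega$ covers all mandatory vertices. Identify each $v'$ with $v$. The auxiliary graph has no circuit on the copies of only two players, so each component of the resulting Eulerian multigraph has at least three players. Taking shortcuts gives a two-matching, and hence $c(V)\le\frac{10}9\omega$.

For tightness, we use the nine-vertex example of Boyd and Carr [8]. Join two triangles by three disjoint paths with two edges each. Give these twelve edges cost $1$, and all others cost $2$. Each pair of paths lies on a circuit of cost $6$, and these three circuits cover every vertex twice. Hence $\omega\le9$. A two-matching of cost $9$ would contain all three paths, and so would leave a triangle an odd number of times. Hence $c(V)\ge10$. ∎

For comparison, let $\varphi$ be the cost of an optimal fractional two-matching, so that $\varphi\le\omega\le c(V)$. In the metric case, $c(V)\le\frac43\varphi$ [7].

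The factor $4/3$ is already needed, asymptotically, between $\varphi$ and $\omega$. To see this, place $n\ge8$ players at the points $1,\dots,n$ of a line. A circuit on $k\ge3$ players costs at least $2(k-1)\ge4k/3$, so $\omega\ge4n/3$. On the other hand, put value $1/2$ on the triangle $\{2,3,4\}$ and value $1$ on the edges $\{1,2\}$ and $\{1,3\}$. Do the same at the other end, and join $4$ to $n-3$ by a path of value $1$. This gives $\varphi\le n+3$.

Thus, the assignable blossom inequalities raise the guaranteed budget balance from exactly $3/4$ to exactly $9/10$, and no method can raise it further.

## 7 Conclusions

We have found two limits on cost sharing in the two-matching game. Computing an optimal cost share is as hard as solving a general linear program, even with small metric costs and a known optimal solution. In the metric case, the best possible guarantee on budget balance is $9/10$. The first limit also applies to the unrooted traveling salesman game, and to finding core allocations in weighted matching games with capacities two.

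Several questions remain. Our construction uses a few distinct costs, and we do not know whether non-emptiness of the core is still $\mathcal P$-complete for costs one and two, or for unit weights in the revenue game. It would also be interesting to know whether the construction can be realized with distances in the plane. Finally, it may be possible to find a $9/10$-budget balanced cost share for metric games by matching techniques alone, without solving the OCSP.

## References

1. Aziz, H., Csáji, G.: Computing the nucleon of matching games. arXiv:2610.29731 (2026)
2. Barahona, F.: Reducing matching to polynomial size linear programming. SIAM J. Optim. **3**, 688–695 (1993)
3. Benedek, M., Biró, P., Johnson, M., Paulusma, D., Ye, X.: The complexity of matching games: a survey. J. Artif. Intell. Res. **77**, 459–485 (2023)
4. Benedek, M., Biró, P., Kern, W., Pálvölgyi, D., Paulusma, D.: Partitioned matching games for international kidney exchange. Math. Program. (2025)
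5. Biró, P., Kern, W., Paulusma, D.: Computing solutions for matching games. Int. J. Game Theory **41**, 75–90 (2012)
6. Biró, P., Kern, W., Paulusma, D., Wojuteczky, P.: The stable fixtures problem with payments. Games Econ. Behav. **108**, 245–268 (2018)
7. Boyd, S., Carr, R.: A new bound for the ratio between the 2-matching problem and its LP relaxation. Math. Program. **86**, 499–514 (1999)
8. Boyd, S., Carr, R.: Finding low cost TSP and 2-matching solutions using certain half-integer subtour vertices. Discrete Optim. **8**, 525–539 (2011)
9. Caprara, A., Letchford, A.N.: New techniques for cost sharing in combinatorial optimization games. Math. Program. **124**, 93–118 (2010)
10. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806–821 (2006)
11. Ding, M., Kyng, R., Probst Gutenberg, M., Zhang, P.: Hardness results for Laplacians of simplicial complexes via sparse-linear equation complete gadgets. In: Proceedings of ICALP (2022)
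12. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inf. Process. Lett. **8**, 96–97 (1979)
13. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
14. Fekete, S.P., Pulleyblank, W.R.: A note on the traveling preacher problem. Report No. 98.331, Universität zu Köln (1998)
15. Itai, A.: Two-commodity flow. J. ACM **25**, 596–611 (1978)
16. Průša, D., Werner, T.: Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. SIAM J. Optim. **29**, 1745–1771 (2019)
17. Sanità, L., Verberk, L.: A note on the core of 2-matching games. arXiv:2411.19227 (2024)
18. Schalekamp, F., Williamson, D.P., van Zuylen, A.: 2-matchings, the traveling salesman problem, and the subtour LP: a proof of the Boyd–Carr conjecture. Math. Oper. Res. **39**, 403–417 (2014). Preliminary version: arXiv:1107.1628
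19. Seymour, P.D.: Sums of circuits. In: Bondy, J.A., Murty, U.S.R. (eds.) Graph Theory and Related Topics, pp. 341–355. Academic Press (1979)
20. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. **34**, 250–256 (1986)
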